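\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\Pe}{\mathsf{P}_e}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Fundamental Limits of Auditing Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auditor sees an arbitrary part of one cascade on a social network, does not see who forwarded from whom, and must decide whether the item is genuine or fake. We determine when this is possible in the Markovian model of Oren-Loberman, Azar and Huleihel. The answer holds for every acyclic network of bounded out-degree and every pattern of missing data, provided the transition probabilities are positive and one hypothesis is spectrally more persistent than the other. The optimal error tends to zero if and only if an explicit quantity $J$ tends to infinity, where $J$ is a single-site term plus the sum of squared pairwise correlations. A polynomial-time test succeeds whenever any test does. For an infinite stream, the two laws are singular if $J=\infty$ and equivalent otherwise. We also characterize when the sequential Bayes risk vanishes, and find the error exponent up to constants below the Kesten--Stigum bound and on all known trees. The converse rests on a new entropy inequality for mixtures of product measures, which requires no weak-dependence assumption.
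\end{abstract}

\section{Introduction}

False and true stories travel through social networks in measurably different ways \cite{VRA}. This suggests that a platform could flag an item from its diffusion alone, without reading it, and could do so while the item is still spreading. The difficulty is that the platform sees a single cascade, and usually only fragments of it.

Wei et al.~\cite{WKWY} cast the task as optimal stopping for a fully observed Markov chain. Oren-Loberman, Azar and Huleihel \cite{OAH} added the network and the missing data. In their model, each forwarding event has a type, the types form a Markov chain along each route from the source, and the auditor sees the types of some events but not the routes. They derive a threshold rule for the posterior and Wald-type error bounds. Such bounds do not say when the likelihood ratio reaches a threshold, or whether it ever does. The mutual singularity of the two hypotheses is asserted in \cite{OAH} without proof, and we shall see that it can fail. The later guarantees in \cite{TH} concern traces in which the predecessor of each observation is also observed, and the optimal tests in \cite{SSABK} concern a fully observed chain. The question that motivated \cite{OAH} therefore remains:

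\vspace{0.2cm}
\noindent\fbox{\parbox{0.97\textwidth}{\emph{For which networks and which patterns of missing data does one cascade reveal whether an item is fake, and how many observations does this take?}}}
\vspace{0.2cm}

We answer this question under Assumption~\ref{ass} below. Let $\calS$ be the observed set, let $\pi_0,\pi_1$ be the stationary type frequencies, and let $\lambda$ be the second eigenvalue of the more persistent chain. Let $d(u,v)$ be the distance between two events in the hidden random tree of routes. The decisive quantity is
\[
J=|\calS|\,\|\pi_0-\pi_1\|_1^2+\sum_{u\ne v\in\calS}\big(\E\,\lambda^{d(u,v)}\big)^2 .
\]
If $J$ is bounded, no test is reliable. If $J$ is large, a linear or quadratic statistic is reliable, so there is no need to sum over the exponentially many routes. The bounds are uniform in the network, in $\calS$, and in $\|\pi_0-\pi_1\|_1$. In particular, they cover the case $\pi_0=\pi_1$, in which a fake item imitates the type frequencies of a genuine one and only the manner of diffusion can expose it.

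The hard direction is the converse, since small pairwise correlations do not in general make a joint law close to a product. We prove an inequality that bounds the total dependence in a mixture of product measures by the off-diagonal Frobenius norm of a Gram matrix of influences. It holds however large that norm is, and has no term that grows with the number of coordinates. We then represent the cascade as such a mixture.

Our criterion combines the forms of Kakutani's criterion for product measures \cite{Kak} and the Feldman--H\'ajek criterion for Gaussian measures \cite{Fel,Haj}. Dichotomies for one-dimensional Markov measures are known; see \cite{AR} and its references. The theory of broadcasting on trees \cite{KS,EKPS} mainly concerns recovering the root when the kernel is known. Closer to our converse are the bounds on a global distance by local marginals for fully observed Bayesian networks \cite{DP} and for the leaves of zero-field tree Ising models \cite{CDDK}. On a common tree with $n$ leaves, the latter bounds total variation by $2n^2$ times the largest difference of pair correlations. Approximate independence has also been quantified for permutation mixtures \cite{HN} and for subsets of diffusions interacting on a network \cite{LYZ}. The setwise bound in \cite{LYZ} grows with the size of the subset unless each interaction is weak, whereas a single interaction in a cascade has order one.

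\paragraph{Notation.} We write $\KL$ for relative entropy and $\pi(h)$ for the mean of $h$ under $\pi$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Inequalities between vectors or matrices are entrywise. Sums over $u\neq v$ run over ordered pairs. A kernel $\alpha$ acts on functions as $\alpha h$ and on measures as $p\alpha$. If $\pi$ is stationary for $\alpha$, then $\|\alpha\|_\pi$ is its operator norm on the mean-zero functions in $L^2(\pi)$. The letters $C$ and $\gamma$ denote large and small positive constants. They depend only on the parameters $\kappa,\Delta$ below and may change from line to line.

\section{Problem Formulation}\label{sec:model}

\paragraph{Underlying graph.} The forwarding events form a set $\calV=\{1,\dots,N\}$ or $\calV=\mathbb N$. The network is given by a nonnegative matrix $W$, with $W(v,u)=0$ unless $u<v$. Each row sums to $1$ or to $0$, and an event whose row is zero is a \emph{root}. Every other event $v$ independently selects a \emph{parent} according to $W(v,\cdot)$. This produces a random forest of routes. Its graph distance is $d(u,v)$, with $d=\infty$ between different trees.

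In \cite{OAH}, the events are the edges of the social graph, the roots are the edges leaving the source, and the route to an event is uniformly distributed. On an acyclic graph this corresponds to $W(v,u)=n_u/n_v$ for consecutive edges $u,v$, where $n_v$ counts the routes to $v$. The joint law of different routes is not specified there, and we complete the model by making the choices of parents independent.

\paragraph{Probabilistic information flow.} Event $v$ has a type $X_v$ in a finite set $\calZ$. The item is genuine under $\calH_0$ and fake under $\calH_1$. Under $\calH_i$, the types of the roots are independent with law $\eta_i$. Given the forest and all earlier types, an event with parent $u$ has a type drawn from $\alpha_i(\cdot\,|X_u)$. The stationary law of $\alpha_i$ is $\pi_i$.

\begin{assumption}\label{ass}
There are $\kappa\in(0,1/2]$ and $\Delta\ge2$ such that:
\begin{enumerate}
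\item[(i)] There are at most $\Delta$ roots, and each column of $W$ has at most $\Delta$ nonzero entries.
\item[(ii)] All entries of $\alpha_0,\alpha_1,\eta_0,\eta_1$ are at least $\kappa$.
\item[(iii)] There are a real function $f$ with $\pi_1(f)=0$, $\pi_1(f^2)=1$, and a number $\lambda\in(0,1)$ such that
\[
\alpha_1f=\lambda f,\qquad \|\alpha_1^k\|_{\pi_1}\le\lambda^k/\kappa\ \text{ for all }k\geq1,\qquad \|\alpha_0\|_{\pi_0}\le\lambda-\kappa .
\]
\end{enumerate}
\end{assumption}

The number of possible parents of an event is not restricted. Part (iii) says that types persist longer under $\calH_1$, and our results also hold with the two hypotheses exchanged in (iii). Up to this exchange, (iii) holds for some $\kappa$ whenever the kernels are reversible, with nonnegative spectra and different second eigenvalues. It also holds on an open set of nonreversible pairs. Section~\ref{sec:examples} shows that neither the degree bound nor the gap in (iii) can simply be dropped.

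\paragraph{Observations and learning problem.} The auditor knows $W$ and the kernels, but not the forest. It sees $X_{v_1},X_{v_2},\dots$ along an arbitrary fixed sequence of distinct events, and we put $\calS_\ell=\{v_1,\dots,v_\ell\}$. For a finite set $\calS$, let $P_i^\calS$ be the law of $(X_u)_{u\in\calS}$ under $\calH_i$. Let $\Pe(\calS)$ be the least sum of the two error probabilities of a test based on these types. A sequential rule consists of a stopping time $\sT$ and a decision $\varphi\in\{0,1\}$. Its risk, as in \cite{OAH}, is
\begin{equation}\label{eq:risk}
c_{\mathsf I}\P_0(\varphi=1)+c_{\mathsf{II}}\P_1(\varphi=0)+c\,\E[\sT\,\mathbf 1_{\calH_1}],
\end{equation}
with positive costs and a prior that gives positive mass to both hypotheses.

\section{Main Results}

\subsection{The detection threshold}

For a finite set $\calS$, define an $\calS\times\calS$ matrix by $r(u,v)=\E\,\lambda^{d(u,v)}$ for $u\ne v$, and $r(u,u)=0$. Put
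\[
J_1=|\calS|\,\|\pi_0-\pi_1\|_1^2,\qquad J_2=\|r\|_F^2,\qquad J=J_1+J_2,\qquad \mu=1+\|r\| .
\]
We write $J(\calS)$ and $\mu(\calS)$ when the set varies.

\begin{theorem}[Detection threshold]\label{thm:main}
Under Assumption~\ref{ass}, for every finite $\calS$,
\begin{equation}\label{eq:kl}
\KL(P_1^\calS\|P_0^\calS)+\KL(P_0^\calS\|P_1^\calS)\le C(1+J).
\end{equation}
If $\eta_i=\pi_i$ for both $i$, the right side can be replaced by $CJ$. Conversely, each error probability of Algorithm~\ref{alg} is at most
\begin{equation}\label{eq:ach}
C\exp\big(-\gamma\max\{J/\mu^2,\ \log\mu\}\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
\gamma e^{-CJ}\le\Pe(\calS)\le C(1+J)^{-\gamma}.
\end{equation}
\end{theorem}

Thus, along any sequence of instances with fixed $\kappa$ and $\Delta$, reliable auditing is possible if and only if $J\to\infty$, and Algorithm~\ref{alg} then achieves it. When $\mu$ is bounded, the theorem also identifies the error exponent: $\log(1/\Pe)$ has order $J$ for large $J$. Let $\bar\Delta$ be the largest column sum of $W$, which is the largest expected number of children of an event. Lemma~\ref{lem:linear} below and the bound $\|W\|^2\le\bar\Delta$ give $\mu\le(1-\lambda\bar\Delta^{1/2})^{-2}$ throughout the Kesten--Stigum range $\bar\Delta\lambda^2<1$.

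\begin{corollary}[Dichotomy]\label{cor:dich}
Under Assumption~\ref{ass}, the two laws of an infinite stream $(X_{v_\ell})_{\ell\ge1}$ are mutually absolutely continuous if
\[
\pi_0=\pi_1\qquad\text{and}\qquad\sum_{j\ne\ell}\big(\E\,\lambda^{d(v_j,v_\ell)}\big)^2<\infty .
\]
Otherwise they are mutually singular.
\end{corollary}

The bound \eqref{eq:kl} comes from the following inequality, which involves no network. Let $(\calA_t)_{t=0}^N$ be a filtration on a finite probability space, with $\calA_0$ trivial. For each $u\in\calS$, let $(M_t^u)_t$ be a martingale whose values are probability vectors on $\calZ$. Suppose that, for a number $\delta>0$ and a deterministic array $g$,
\[
M_t^u\ge\delta,\qquad\|M_t^u-M_{t-1}^u\|_1\le g(u,t).
\]
We call $P(y)=\E\prod_{u\in\calS}M_N^u(y_u)$ a \emph{$(\delta,g)$-mixture}. Its marginals are $P_u=M_0^u$. Put
\[
\Psi(g)=\sum_{u\ne v}\Big(\sum_tg(u,t)g(v,t)\Big)^2 .
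\]

\begin{theorem}[Entropy inequality]\label{thm:entropy}
Every $(\delta,g)$-mixture $P$ satisfies
\begin{equation}\label{eq:tc}
\KL\Big(P\,\Big\|\bigotimes_uP_u\Big)\le\frac{\Psi(g)}{2\delta^2}.
\end{equation}
If $\tilde P$ is a $(\delta,\tilde g)$-mixture on the same set $\calZ^\calS$, then
\begin{equation}\label{eq:two}
\KL(\tilde P\|P)\le\frac{128}{\delta^3}\Big(\sum_u\|\tilde P_u-P_u\|_1^2+\Psi(g)+\Psi(\tilde g)\Big).
\end{equation}
\end{theorem}

The absence of the terms $u=v$ from $\Psi$ is essential. In a cascade, these terms would contribute order $|\calS|$ however far apart the observations are.

\subsection{Error exponents and detection time}

Suppose now that the routes are known, that is, $W$ has entries in $\{0,1\}$. We can then find the error exponent without any bound on $\mu$. Fix $x_0>0$ and scan the events from $\max\calS$ down to $1$. At each event, let $\calU$ consist of that event and its descendants that have been scanned but not removed. Remove $\calU$ if $J(\calS\cap\calU)\ge x_0$. Let $k(\calS)$ be the number of removals.

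\begin{theorem}[Known routes]\label{thm:tree}
Let Assumption~\ref{ass} hold and let the routes be known. For a suitable $x_0=x_0(\kappa,\Delta)$, the bound \eqref{eq:kl} holds with $k(\calS)$ in place of $J$, and
\[
\gamma e^{-Ck(\calS)}\le\Pe(\calS)\le2e^{-k(\calS)/8}.
\]
\end{theorem}

Let $\sT^\star(\varepsilon)$ be the infimum of $\E_1\sT$ over sequential rules whose two error probabilities are at most $\varepsilon$. Put $\tau(x)=\inf\{\ell:J(\calS_\ell)\ge x\}$. In both definitions, $\inf\emptyset=\infty$.

\begin{theorem}[Detection time]\label{thm:time}
Let Assumption~\ref{ass} hold and let $\varepsilon\le\varepsilon_0(\kappa,\Delta)$.
\begin{enumerate}
\item[(a)] We have $\frac12\tau(\gamma\log\frac1\varepsilon)\le\sT^\star(\varepsilon)\le\tau(\varepsilon^{-C})$. If $\mu(\calS_\ell)\le\bar\mu$ for all $\ell$, then also $\sT^\star(\varepsilon)\le\tau(C\bar\mu^2\log\frac1\varepsilon)$.
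\item[(b)] If the routes are known and $\tau'(x)=\inf\{\ell:k(\calS_\ell)\ge x\}$, then $\frac12\tau'(\gamma\log\frac1\varepsilon)\le\sT^\star(\varepsilon)\le\tau'(C\log\frac1\varepsilon)$.
\item[(c)] Consider any sequence of instances with $\kappa,\Delta,c_{\mathsf I},c_{\mathsf{II}}$ and the prior fixed. The optimal risk \eqref{eq:risk} tends to zero if and only if $c\,\tau(x)\to0$ for every fixed $x>0$.
\end{enumerate}
\end{theorem}

\subsection{Detection algorithm}

The numbers $R(u,v)=\E\lambda^{d(u,v)}$ are symmetric in $u,v$. Conditioning on the parent of the later event gives
\[
R(v,v)=1,\qquad R(u,v)=\lambda\sum_xW(v,x)R(u,x)\quad(u<v).
\]
Hence $r$ can be computed offline in $O(\Delta N^2)$ arithmetic operations, where $N=\max\calS$. The algorithm then selects one of three statistics before looking at the data.

\begin{algorithm}[ht]
\caption{Auditing with pairwise statistics}\label{alg}
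\textbf{Input:} $r$, $\pi_0$, $\pi_1$, $f$, $\kappa$, $\Delta$, and the types $(X_u)_{u\in\calS}$.\\
\textbf{Output:} \texttt{Fake} if the selected inequality holds, and \texttt{Genuine} otherwise.
\begin{algorithmic}
\If{$\log\mu>J/\mu^2$} \Comment{spectral test}
\State Take a unit vector $a\ge0$ with $ra=\|r\|a$, and put $\rho=\kappa/(8\log\Delta)$.
\State Test $\big|\sum_ua_u(f(X_u)-\pi_0(f))\big|>\mu^{1/2-\rho}$.
\ElsIf{$\mu J_1>\kappa^4J_2/16$} \Comment{counting test}
\State With $h=\operatorname{sign}(\pi_1-\pi_0)$, test $\sum_uh(X_u)>|\calS|(\pi_0(h)+\pi_1(h))/2$.
\Else \Comment{quadratic test}
\State Test $\sum_{u\ne v}r(u,v)f(X_u)f(X_v)>(1-\kappa/4)J_2$.
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:examples}

In this section the kernels are fixed and $\pi_0=\pi_1$.

\paragraph{A single chain.} Here $r(u,v)=\lambda^{|u-v|}$. For increasing $v_\ell$, Corollary~\ref{cor:dich} gives singularity exactly when $\sum_\ell\lambda^{2(v_{\ell+1}-v_\ell)}=\infty$. With gaps $b\log\ell+O(1)$ and $2b\log(1/\lambda)>1$, even the entire infinite stream does not determine the hypothesis.

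\paragraph{A grid with hidden routes.} Let the events be the points of $\mathbb Z_{\ge0}^2$, with the route to each one uniform among the monotone paths from the origin. The column of $W$ at $(i,j)$ sums to $(i+j+2)/(i+j+1)$. The column sums of $W^k$ are therefore at most $k+1$, and Lemma~\ref{lem:linear} gives $\mu\le(\sum_k\lambda^k\sqrt{k+1})^2$. So the error exponent has order $J$ for every $\lambda$ and every observed set with large $J$.

\paragraph{A phase transition.} Take the complete $\Delta$-ary tree of depth $n$. Observe each leaf independently with probability $p$, and let $m=p\Delta^n$. Then
\[
\E J=p^2\Delta^n\sum_{j=1}^n(\Delta-1)\Delta^{j-1}\lambda^{4j}\asymp\Big(\frac m{m^\star}\Big)^2,\qquad
m^\star=\begin{cases}\Delta^{n/2},&\Delta\lambda^4<1,\\ (\Delta^n/n)^{1/2},&\Delta\lambda^4=1,\\ \lambda^{-2n},&\Delta\lambda^4>1.\end{cases}
\]
Only pairs that share a leaf contribute to the variance, so $\operatorname{Var}J\le2\E J+4(\E J)^2/m$. Now apply \eqref{eq:sandwich} with the inequalities of Markov and Chebyshev. As $n\to\infty$, the optimal error tends to zero if and only if $m/m^\star\to\infty$. The sample size thus changes its behavior at $\Delta\lambda^4=1$, rather than at the Kesten--Stigum point $\Delta\lambda^2=1$.

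\paragraph{The role of the assumptions.} Let $\calZ=\{-1,0,1\}$, $\alpha_0(y|x)=1/3$, and $\alpha_1(y|x)=1/3+xy/4$. Observe the leaves of a large star with a uniform center. Then $J\to\infty$ but $\Pe\ge1/3$, because the hypotheses agree when the center has type $0$. So some restriction on degrees is needed. Next, the symmetric binary kernels with eigenvalues $\lambda$ and $-\lambda$ give the same law on the leaves of a complete tree with a uniform root. So the gap in (iii) cannot be omitted.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We use Theorem~\ref{thm:entropy}, which is proved independently in Section~\ref{sec:entropy}. Events after $\max\calS$ play no role, so we take $\calV=\{1,\dots,N\}$ and omit the superscript $\calS$.

First, \eqref{eq:sandwich} follows from \eqref{eq:kl} and \eqref{eq:ach}. Its lower bound comes from $\Pe\ge\frac12e^{-\KL(P_1\|P_0)}$ \cite[Lemma~2.6]{Tsy}. For its upper bound, either $\mu\ge J^{1/4}$ or $J/\mu^2\ge\sqrt J$.

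Next, let $\bar P_i$ be the law of the observations when $\eta_i$ is replaced by $\pi_i$. Since $\pi_i\ge\kappa$, we have $\kappa^\Delta\le P_i/\bar P_i\le\kappa^{-\Delta}$. Error probabilities therefore change by a bounded factor. The positive part of $\log(\bar P_1/\bar P_0)$ has $\bar P_1$-mean at most $\KL(\bar P_1\|\bar P_0)+1$, so
\begin{equation}\label{eq:start}
\KL(P_1\|P_0)\le2\Delta\log(1/\kappa)+\kappa^{-\Delta}\big(\KL(\bar P_1\|\bar P_0)+1\big).
\end{equation}
The same holds in the other direction. We may thus assume that $\eta_i=\pi_i$. Every $X_v$ then has law $\pi_i$, even conditionally on the forest.

\subsubsection{Linear structure}

Put $\lambda_1=\lambda$, $\lambda_0=\lambda-\kappa\le(1-\kappa)\lambda$, and $G_i=\sum_{k\ge0}\lambda_i^kW^k$. Write $G=G_1$, let $G_\calS$ consist of its rows in $\calS$, and let $K=G_\calS G_\calS^\top$. Under $\calH_i$, let $p_t$ be the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$. Define the martingale differences $\zeta_t=e_{X_t}-p_t\in\mathbb R^\calZ$, where $e_z$ is the point mass at $z$, and stack them into a vector $\zeta$. Hoeffding's lemma gives, for any predictable vectors $w_t$,
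\begin{equation}\label{eq:subg}
\E_i\exp\big(\langle w,\zeta\rangle-\|w\|^2\big)\le1 .
\end{equation}
Assumption~\ref{ass} also gives, for any function $h$ and $\bar h=h-\pi_i(h)$,
\begin{equation}\label{eq:decay}
\|\alpha_i^k\bar h\|\le C\lambda_i^k\|h\|_\infty .
\end{equation}
By duality, $\|(p-p')\alpha_i^k\|_1\le C\lambda^k$ for any probability vectors $p,p'$.

\begin{lemma}\label{lem:linear}
The following hold.
\begin{enumerate}
\item[(a)] For $u\ne v$, the covariance of $f(X_u)$ and $f(X_v)$ equals $r(u,v)$ under $\calH_1$. It is at most $(1-\kappa)\pi_0(f^2)r(u,v)$ under $\calH_0$.
\item[(b)] Under $\calH_1$, we have $f(X_u)=\sum_tG(u,t)\xi_t$ with $\xi_t=\langle\zeta_t,f\rangle$. Here $|\xi_t|\le2\kappa^{-1/2}$, and $\xi_t$ has conditional variance at least $\kappa$. Moreover,
\[
\kappa K\le I+r\le K,\qquad\text{and hence}\qquad\mu\le\|G_\calS\|^2\le\mu/\kappa .
\]
\item[(c)] Under $\calH_i$, if $\|h\|_\infty\le\kappa^{-1/2}$, then $(\bar h(X_u))_{u\in\calS}=\Gamma\zeta$ for a deterministic matrix $\Gamma$ whose $(u,t)$ block has norm at most $CG_i(u,t)$.
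\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the forest, which does not change the means. If the last common ancestor of $u,v$ is at distances $j,k$ from them, the conditional covariance is $\langle\alpha_i^j\bar f,\alpha_i^k\bar f\rangle_{\pi_i}$. This equals $\lambda^{j+k}$ for $i=1$, and is at most $\lambda_0^{j+k}\pi_0(f^2)$ for $i=0$. Note that $j+k\ge1$. If there is no common ancestor, the conditional covariance is zero.

(c) We have $\bar h(X_v)=\langle\zeta_v,\bar h\rangle+\sum_uW(v,u)(\alpha_i\bar h)(X_u)$, also when $v$ is a root. Iteration shows that the $(u,t)$ block is $\sum_kW^k(u,t)\alpha_i^k\bar h$. Now use \eqref{eq:decay}.

(b) The representation is the case $h=f$, $i=1$ of this formula, and $\|f\|_\infty\le\kappa^{-1/2}$. Since $p_t\ge\kappa\pi_1$, the variance of $f$ under $p_t$ is at least $\kappa$. Also $\E_1\xi_t^2\le\E_1f(X_t)^2=1$. By (a), $I+r=G_\calS\operatorname{diag}(\E_1\xi_t^2)G_\calS^\top$, which gives the entrywise bounds. Finally, $\|I+r\|=\mu$ because $r$ is symmetric and nonnegative.
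\end{proof}

We repeatedly use the following elementary fact. If the Frobenius norms of the blocks of a matrix are bounded by the entries of a nonnegative matrix, then its operator and Frobenius norms are bounded by those of the nonnegative matrix. For example, $\|\Gamma\|^2\le C\mu$.

\subsubsection{The converse}

Fix $i$. We construct hidden variables given which the types are independent and still noisy. Put $q=1-|\calZ|\kappa/2\geq1/2$, and define
\[
\hat\alpha(z|x)=\frac{\alpha_i(z|x)-\kappa/2}{q}\ge\frac\kappa2,\qquad\nu_z(y)=\frac\kappa2+q\,\mathbf 1_{\{y=z\}} .
\]
Then $\sum_z\hat\alpha(z|x)\nu_z=\alpha_i(\cdot|x)$. Generate the cascade in order, as follows. Once $X_u$ is drawn, $u$ sends an independent message $\Omega_{uv}\sim\hat\alpha(\cdot|X_u)$ to every $v$ with $W(v,u)>0$. The type $X_v$ is drawn from $\hat p_v=\sum_uW(v,u)\nu_{\Omega_{uv}}$, or from $\hat p_v=\pi_i$ if $v$ is a root. Each message is used only by its recipient, so the types have the correct joint law.

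Let $\calA_t$ be generated by the messages sent by $1,\dots,t$, and put $M_t^v=\P_i(X_v=\cdot\,|\calA_t)$. The joint probability of all types and messages is
\[
\prod_v\Big[\hat p_v(x_v)\prod_{w:\,W(w,v)>0}\hat\alpha(\Omega_{vw}|x_v)\Big].
\]
For fixed messages, this factorizes over the $x_v$. So the types are independent given $\calA_N$, and $M_N^v$ is proportional to the $v$th bracket. That bracket is at least $\delta=(\kappa/2)^{\Delta+1}$, and its sum over $x_v$ is at most $1$. Hence $M_N^v\ge\delta$, and so $M_t^v\ge\delta$ for all $t$.

Fix $t$ and put $H^v=M_t^v-M_{t-1}^v$. Since $M_N^v$ is $\calA_v$-measurable, $H^v=0$ for $v<t$. Also $\|H^t\|_1\le2=2G(t,t)$, and $H^v=0$ for a root $v>t$. For any other $v>t$,
\[
M_t^v=\sum_{u\le t}W(v,u)\nu_{\Omega_{uv}}+\sum_{u>t}W(v,u)M_t^u\alpha_i .
\]
Subtract the same identity at time $t-1$, and iterate. This gives
\begin{align*}
H^v&=W(v,t)\big(\nu_{\Omega_{tv}}-M_{t-1}^t\alpha_i\big)+\sum_{u>t}W(v,u)H^u\alpha_i\\
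&=\sum_{k\ge0}\sum_wW^k(v,w)W(w,t)\big(\nu_{\Omega_{tw}}-M_{t-1}^t\alpha_i\big)\alpha_i^k .
\end{align*}
Therefore $\|H^v\|_1\le C\sum_k\lambda^kW^{k+1}(v,t)\le CG(v,t)$, where we used $\lambda\ge\kappa$.

Both $P_0$ and $P_1$ are thus $(\delta,g)$-mixtures with $g=CG_\calS$. By Lemma~\ref{lem:linear}(b), $\Psi(g)\le C\sum_{u\ne v}K(u,v)^2\le CJ_2$. The marginal term in \eqref{eq:two} is $J_1$. So both relative entropies are at most $CJ$, which proves \eqref{eq:kl}.

It remains to prove \eqref{eq:ach} in each of the three branches of Algorithm~\ref{alg}. We may assume that $J>0$.

\subsubsection{The counting test}

In this branch, $J_1\ge\gamma J/\mu$. The two means of $\sum_uh(X_u)$ differ by $|\calS|\|\pi_1-\pi_0\|_1$. Under either hypothesis, the centered statistic is $\langle\Gamma^\top\mathbf 1,\zeta\rangle$, with $\|\Gamma^\top\mathbf 1\|^2\le C\mu|\calS|$. By \eqref{eq:subg}, each error probability is at most $e^{-\gamma J_1/\mu}\le e^{-\gamma J/\mu^2}$.

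\subsubsection{The quadratic test}

In this branch, $\mu J_1\le\kappa^4J_2/16$, so $J_2\ge J/2$. Let $\Xi$ denote the statistic. Lemma~\ref{lem:linear}(a) gives $\E_1\Xi=J_2$. The matrix $I+r$ is positive semidefinite with trace $|\calS|$, so $J_2\le\mu|\calS|$. It follows that $\|\pi_0-\pi_1\|_1\le\kappa^2/4$, and hence $\pi_0(f^2)\le1+\kappa/4$. Under either hypothesis, the mean vector $m=\pi_i(f)\mathbf 1$ satisfies $\|m\|^2\le J_1/\kappa$. Therefore
\[
\E_0\Xi\le(1-\kappa)(1+\kappa/4)J_2+\mu J_1/\kappa\le(1-\kappa/2)J_2 .
\]
An error thus requires $\Xi$ to deviate from its mean by at least $\kappa J_2/4$.

Fix $i$, take $\Gamma$ for $h=f$, and put $B=\Gamma^\top r\Gamma$. Let $L$ be the strictly lower block-triangular part of $B$. Then
\[
\Xi=m^\top rm+2\langle\Gamma^\top rm,\zeta\rangle+2U+V,\qquad U=\langle L\zeta,\zeta\rangle,\quad V=\sum_t\langle\zeta_t,B_{tt}\zeta_t\rangle .
\]
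We show that each of the three random terms deviates from its mean by $\kappa J_2/12$ or more with probability at most $2e^{-\gamma J_2/\mu^2}$.

\emph{The linear term.} We have $\|\Gamma^\top rm\|^2\le C\mu^3J_1\le C\mu^2J_2$, so the claim follows from \eqref{eq:subg}.

\emph{The off-diagonal term.} We use a martingale version of the usual proof of the Hanson--Wright inequality \cite{RV}. The blocks of $B$, and hence those of $L$, are dominated by the entries of $C\bar B$, where $\bar B=G_\calS^\top rG_\calS\ge0$. So $\|L\|\le C\mu^2$ and $\|L\|_F^2\le C\mu^2J_2$. The vector $L\zeta$ is predictable, so $\E_iU=0$. Let $\omega$ be an independent standard Gaussian vector. If $|\theta|\|L\|\le1/6$, then
\[
\big(\E_ie^{\theta U}\big)^2\le\E_ie^{4\theta^2\|L\zeta\|^2}=\E\, e^{\sqrt8\,\theta\langle L^\top\omega,\zeta\rangle}\le\E\, e^{8\theta^2\|L^\top\omega\|^2}\le e^{16\theta^2\|L\|_F^2}.
\]
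The first step is Cauchy--Schwarz and \eqref{eq:subg} with $w=2\theta L\zeta$. The third is \eqref{eq:subg} conditionally on $\omega$. The last uses $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. Taking $\theta=\pm\gamma/\mu^2$ with $\gamma$ small gives the claim.

\emph{The diagonal term.} Put $\beta_t=\bar B(t,t)$. Then
\[
\|B_{tt}\|\le C\beta_t,\qquad\max_t\beta_t\le C\mu^2,\qquad\sum_t\beta_t=\sum_{u\ne v}r(u,v)K(u,v)\le J_2/\kappa .
\]
Consider two cascades that agree before time $s$ and have prescribed types at time $s$. Continue them with common parents and optimally coupled transitions. Agreement at a parent is always inherited, and disagreement is inherited with probability at most $1-\kappa$. So the types at $t$ differ with probability at most $\sum_k(1-\kappa)^kW^k(t,s)$. For a non-root, $p_t=\sum_uW(t,u)\alpha_i(\cdot|X_u)$, so the expected distance between the two versions of $\zeta_t$ is at most $C$ times the same sum. Hence the $s$th increment of the Doob martingale of $V$ has absolute value at most
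\[
C\sum_{k\ge0}(1-\kappa)^k(\beta^\top W^k)_s=y_s+y_s',
\]
where $y_s$ collects the terms with $k\le k_0$, and $y'_s$ collects the rest.

The rows of $W^k$ sum to at most $1$. We can therefore choose a constant $k_0$ for which $\sum_sy'_s\le\kappa J_2/48$, and we have $\sum_sy_s\le CJ_2$. The columns of $W^k$ sum to at most $\Delta^k$, so $\max_sy_s\le C\mu^2$. The increments with $y_s\le y'_s$ contribute at most $\kappa J_2/24$ in total. The others are bounded by $2y_s$, with $\sum_sy_s^2\le C\mu^2J_2$. Azuma's inequality, applied to these, gives the claim.

\subsubsection{The spectral test}

Let $A=\sum_ua_uf(X_u)$, extend $a$ by zero outside $\calS$, and put $b=G^\top a$. Since $a\ge0$ and $a^\top(I+r)a=\mu$, Lemma~\ref{lem:linear}(b) gives $\mu\le\|b\|^2\le\mu/\kappa$.

Under $\calH_0$, the standard deviation of $A$ is at most $C\|G_0^\top a\|$, by Lemma~\ref{lem:linear}(c). For every integer $j\geq0$,
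\[
0\le G_0^\top a\le\sum_{k<j}(W^\top)^ka+(1-\kappa)^jb .
\]
Since $\|W\|\le\sqrt\Delta$, this gives $\|G_0^\top a\|\le\Delta^j+(1-\kappa)^j\|b\|$. With $j=\lfloor\log\mu/(4\log\Delta)\rfloor$, the right side is at most $C\mu^{1/2-2\rho}$. By Chebyshev's inequality, the error probability under $\calH_0$ is at most $C\mu^{-2\rho}$.

Under $\calH_1$, we have $A=\sum_tb_t\xi_t$. The identity $b_t=a_t+\lambda\sum_{s>t}W(s,t)b_s$ and the degree bound imply
\begin{equation}\label{eq:weights}
b_t^2\le2\Delta\Big(1+\sum_{s>t}b_s^2\Big).
\end{equation}
The next lemma, with $\sigma=\mu^{1/2-\rho}\geq1$ and $x=\E_0A$, bounds the error probability under $\calH_1$ by $C\mu^{-\gamma}$. This completes the proof of the theorem. Small-ball bounds of this kind for unweighted martingales appear in \cite{GPZ}.

\begin{lemma}
Let $\xi_t$ be martingale differences with $|\xi_t|\le2\kappa^{-1/2}$ and conditional variances at least $\kappa$. Let $b\ne0$ be deterministic and satisfy \eqref{eq:weights}. Then, for all $x\in\mathbb R$ and $\sigma\ge1$,
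\[
\P\Big(\Big|\sum_tb_t\xi_t-x\Big|\le\sigma\Big)\le C(\sigma/\|b\|)^\gamma .
\]
\end{lemma}

\begin{proof}
Put $\sigma_t^2=\sigma^2+\sum_{s>t}b_s^2$ and $Y_t=(\sum_{s\le t}b_s\xi_s-x)/\sigma_t$. By \eqref{eq:weights}, $\sigma_{t-1}^2\le(1+2\Delta)\sigma_t^2$.

Suppose that $t<t'$ and $\sigma_t/\sigma_{t'}\ge\Lambda$, where $\Lambda\ge4$ is chosen below. Write $Y_{t'}=(\sigma_t/\sigma_{t'})(Y_t+Z)$, and condition on the past at time $t$. Then $Z$ has mean zero and variance at least $\kappa/2$. By Azuma's inequality, its fourth moment is at most some $C_0=C_0(\kappa)\geq1$. The Paley--Zygmund inequality gives $|Y_t+Z|\ge\sqrt\kappa/2$ with probability at least some $p_\star=p_\star(\kappa)>0$, whatever the value of $Y_t$.

Put $y_\star=(64C_0)^{1/4}$, $\Lambda=4y_\star/\sqrt\kappa$, and $\psi(y)=\min\{1,y_\star^2/y^2\}$. If $|Y_t|\le y_\star$, then $\psi(Y_t)=1$, while $\psi(Y_{t'})\le1/4$ with probability at least $p_\star$. If $|Y_t|>y_\star$, then $\psi(Y_{t'})\le\psi(Y_t)/4$ unless $|Z|>|Y_t|/2$. The latter event has probability at most $16C_0/Y_t^4\le\psi(Y_t)/4$. In both cases, the conditional mean of $\psi(Y_{t'})$ is at most $(1-\gamma)\psi(Y_t)$.

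Let $t_0=N$, and let $t_{j+1}$ be the largest $t\ge0$ with $\sigma_t\ge\Lambda\sigma_{t_j}$, as long as one exists. If the last time so defined is $t_n$, then $\|b\|\le\sigma_0\le(\Lambda\sqrt{1+2\Delta})^{n+1}\sigma$. Hence $\P(|Y_N|\le1)\le\E\psi(Y_N)\le(1-\gamma)^n\le C(\sigma/\|b\|)^\gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dich}}

The stated condition says exactly that the nondecreasing sequence $J(\calS_\ell)$ is bounded. If it is, then \eqref{eq:kl} bounds both likelihood-ratio martingales in $L\log L$. They are therefore uniformly integrable, which gives absolute continuity in both directions. Otherwise, $\Pe(\calS_\ell)\to0$ by \eqref{eq:sandwich}, so the laws of the stream are at total variation distance $1$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

We first bound the entropy by a sum of one-step log-normalizers. Their mixed differences supply one factor $g(u,t)g(v,t)$, and a Taylor expansion along the martingale supplies a second one. The expansion is in the spirit of Lindeberg's method and of Newman's covariance inequality \cite{New}.

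\emph{Step 1: a variational bound.} For $y\in\calZ^\calS$, put
\[
L_t(y)=\prod_uM_t^u(y_u),\qquad\Phi_t(y)=\log\frac{\E[L_t(y)|\calA_{t-1}]}{L_{t-1}(y)} .
\]
The function $\Phi_t$ is $\calA_{t-1}$-measurable. For each $y$, the process $L_t(y)\exp(-\sum_{s\le t}\Phi_s(y))$ is a martingale with mean $L_0(y)=\prod_uP_u(y_u)$. Jensen's inequality, under the probability measure with density $L_N(y)/P(y)$, gives
\[
P(y)\log\frac{P(y)}{L_0(y)}\le\sum_t\E[L_N(y)\Phi_t(y)] .
\]
For a family $m=(m^u)$ of probability vectors, let $F_t(m)=\sum_y\Phi_t(y)\prod_um^u(y_u)$. Summing over $y$, we obtain
\begin{equation}\label{eq:var}
\KL(P\|L_0)\le\sum_t\E F_t(M_N).
\end{equation}
A second application of Jensen's inequality gives
\begin{equation}\label{eq:neg}
F_t(M_{t-1})\le\log\sum_yL_{t-1}(y)e^{\Phi_t(y)}=0 .
\end{equation}

\emph{Step 2: mixed differences.} Fix $u\ne v$ and letters $z,z'$. Let $y^u$, $y^v$, $y^{uv}$ be obtained from $y$ by changing $y_u$ to $z$, changing $y_v$ to $z'$, or doing both. We claim that
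\begin{equation}\label{eq:mixed}
|\Phi_t(y^{uv})-\Phi_t(y^u)-\Phi_t(y^v)+\Phi_t(y)|\le g(u,t)g(v,t)/\delta^2 .
\end{equation}
The term $\log L_{t-1}$ is additive over coordinates and cancels. Put
\[
A=\log\frac{M_t^u(z)}{M_t^u(y_u)},\qquad A'=\log\frac{M_t^v(z')}{M_t^v(y_v)},\qquad\phi(a,a')=\log\E\big[L_t(y)e^{aA+a'A'}\big|\calA_{t-1}\big].
\]
The mixed difference in \eqref{eq:mixed} is the integral of $\partial_a\partial_{a'}\phi$ over $[0,1]^2$. This derivative is the covariance of $A$ and $A'$ under a tilt of the conditional law. The logarithm is $1/\delta$-Lipschitz on $[\delta,1]$, so $A$ is within $g(u,t)/\delta$ of an $\calA_{t-1}$-measurable number. The same holds for $A'$ with $g(v,t)/\delta$. Cauchy--Schwarz now proves \eqref{eq:mixed}.

\emph{Step 3: expansion along the martingale.} Let $s\ge t$ and $H^u=M_s^u-M_{s-1}^u$. At a point $m$ of the segment from $M_{s-1}$ to $M_s$, the second derivative of $F_t$ in the direction $H$ is
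\[
\sum_{u\ne v}\sum_y\Phi_t(y)H^u(y_u)H^v(y_v)\prod_{w\ne u,v}m^w(y_w).
\]
There are no terms with $u=v$, because $F_t$ is linear in each $m^u$. The vectors $H^u$ and $H^v$ each sum to zero. In the $(u,v)$ term we may therefore replace $\Phi_t(y)$ by the mixed difference in \eqref{eq:mixed}, for any fixed $z,z'$. That term is thus at most $\delta^{-2}g(u,t)g(v,t)g(u,s)g(v,s)$ in absolute value.

The first-order term of the Taylor expansion at $M_{s-1}$ has mean zero, since $F_t$ is $\calA_{s-1}$-measurable. Summing over $s=t,\dots,N$ and using \eqref{eq:neg}, we get
\[
\E F_t(M_N)\le\frac1{2\delta^2}\sum_{u\ne v}g(u,t)g(v,t)\sum_{s\ge t}g(u,s)g(v,s).
\]
Together with \eqref{eq:var}, this proves \eqref{eq:tc}.

\emph{Step 4: two mixtures.} Relative entropy has no triangle inequality, so we also need to know that $P$ is rarely much smaller than $Q=\bigotimes_uP_u$. We obtain this from reverse hypercontractivity, a tool used for converse bounds in \cite{LHV}. Let $\mathcal N$ be the tensor product over $u$ of the operators $h\mapsto(1-\epsilon)h+\epsilon P_u(h)$. Mossel, Oleszkiewicz and Sen \cite[Corollary~1.11]{MOS} prove that, for every strictly positive $h$,
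\begin{equation}\label{eq:rhc}
\|\mathcal Nh\|_{L^q(Q)}\ge\|h\|_{L^p(Q)}\qquad\text{if }q<p<1\text{ and }1-\epsilon\le\frac{1-p}{1-q}.
\end{equation}

Take $\epsilon=\delta/2$. The martingales $(M_t^u-\epsilon P_u)/(1-\epsilon)$ define a $(\delta/2,2g)$-mixture $P'$ with marginals $P_u$. By \eqref{eq:tc}, $\KL(P'\|Q)\le32\Psi(g)/\delta^2$. With $h=P'/Q$, we have $\mathcal Nh=P/Q$, as one checks for each product measure in the mixture. Put $\theta=\delta/4$, and apply \eqref{eq:rhc} with $p=\theta$ and $q=-\theta$. With Jensen's inequality, this gives
\[
\log\E_Q(Q/P)^\theta\le-\log\E_Qh^\theta=-\log\E_{P'}h^{\theta-1}\le\KL(P'\|Q).
\]
The variational formula for relative entropy gives $\theta\,\E_{\tilde P}\log(Q/P)\le\KL(\tilde P\|Q)+\log\E_Q(Q/P)^\theta$. Therefore
\[
\KL(\tilde P\|P)\le(1+\theta^{-1})\KL(\tilde P\|Q)+\theta^{-1}\KL(P'\|Q).
\]
Finally, \eqref{eq:tc} and the bound of relative entropy by the $\chi^2$-divergence give
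\[
\KL(\tilde P\|Q)=\KL\Big(\tilde P\Big\|\bigotimes_u\tilde P_u\Big)+\sum_u\KL(\tilde P_u\|P_u)\le\frac{\Psi(\tilde g)}{2\delta^2}+\frac1\delta\sum_u\|\tilde P_u-P_u\|_1^2 .
\]
These bounds imply \eqref{eq:two}. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Take $\calV=\{1,\dots,\max\calS\}$ and write $k=k(\calS)$. By Theorem~\ref{thm:main}, we can choose $x_0$ so that Algorithm~\ref{alg} errs with probability at most $1/4$ whenever $J\ge x_0$. Note that the algorithm does not use $\eta_0$ or $\eta_1$.

Order the $k$ removed subtrees by the indices of their top events. A subtree contains no descendant of the top of a later one. Given the types in the earlier subtrees, the next one therefore carries a cascade whose root law is at least $\kappa$. Algorithm~\ref{alg}, run on that subtree alone, errs with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the majority of the $k$ decisions errs with probability at most $e^{-k/8}$ under each hypothesis.

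For the converse, the removed subtrees and the remaining components partition $\calV$ into $n\le k+\Delta$ subtrees. Each remaining component has $J<x_0$. Each removed subtree $\calU$ consists of its top and at most $\Delta$ branches, each with $J<x_0$. For a branch with top $w$, let $\Sigma=\sum_u\lambda^{2d(u,w)}$, summed over its observed events. The triangle inequality for $d$ gives $\Sigma^2\le\Sigma+x_0$, so $\Sigma\le1+\sqrt{x_0}$. Hence
\[
J(\calS\cap\calU)\le\Delta x_0+4+\big(1+\Delta(1+\sqrt{x_0})\big)^2\le C .
\]

Let $\bar P_i$ be the law of the observations when the tops of all $n$ subtrees are drawn independently from $\pi_i$. Then $\kappa^n\le P_i/\bar P_i\le\kappa^{-n}$, and $\log(\bar P_1/\bar P_0)$ is a sum of one term per subtree. By Theorem~\ref{thm:main}, the positive part of each term has $\bar P_1$-mean at most $C$. On a single subtree, the marginal of $P_1$ is at most $\kappa^{-1}$ times that of $\bar P_1$. As in \eqref{eq:start}, we conclude that $\KL(P_1\|P_0)\le2n\log(1/\kappa)+Cn\le C(1+k)$. The other direction is identical, and $\Pe\ge\frac12e^{-\KL(P_1\|P_0)}$ finishes the proof. \qed

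\subsection{Proof of Theorem~\ref{thm:time}}

The upper bounds in (a) and (b) are attained by stopping at the stated deterministic time and using the test from Theorem~\ref{thm:main} or Theorem~\ref{thm:tree}.

For the lower bounds, take a rule with error probabilities at most $\varepsilon\le1/4$, and suppose that $\P_1(\sT\le\ell)\ge1/2$. The event $\{\sT\le\ell,\varphi=1\}$ depends only on the first $\ell$ observations. It has probability at least $1/4$ under $\calH_1$ and at most $\varepsilon$ under $\calH_0$. By data processing and \eqref{eq:kl},
\[
\tfrac14\log\tfrac1\varepsilon-\log2\le C\big(1+J(\calS_\ell)\big).
\]
For $\varepsilon\le\varepsilon_0$, this forces $\ell\ge\tau(\gamma\log\frac1\varepsilon)$. So $\P_1(\sT>\ell)>1/2$ for every smaller $\ell$, and summing over $\ell$ gives the lower bound in (a). The same argument with $k(\calS_\ell)$ gives the one in (b).

For (c), stopping at $\tau(x)$ has risk at most $C(c_{\mathsf I}+c_{\mathsf{II}})(1+x)^{-\gamma}+c\,\tau(x)$. Since $x$ is arbitrary, the stated condition is sufficient. Conversely, suppose that the risk of some sequence of rules tends to zero. Then both error probabilities and $c\,\E_1\sT$ tend to zero. By (a), for every fixed $x$ we eventually have $c\,\tau(x)\le2c\,\E_1\sT$. \qed

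\section{Conclusion}

Under Assumption~\ref{ass}, the type frequencies and the squared pairwise correlations of the observed events decide whether a cascade can be audited. Neither the hidden routes nor dependence of higher order lets the likelihood-ratio test succeed where a test of degree two fails.

Several questions remain open. When the routes are hidden and $\mu$ is unbounded, we have determined the detection threshold but not the error exponent. Our constants are not sharp, and the one in the converse grows exponentially with $\Delta$. Finally, the examples in Section~\ref{sec:examples} show that networks with large hubs, and pairs of equally persistent kernels, require a different criterion.

\end{document}
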